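# THE PRICE OF JOB ORDERINGS IN LABOR CONSTRAINED SCHEDULING

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how good ordering heuristics for the labor constrained scheduling problem (LCSP) can become. The LP-based heuristics and the tabu search of Cavalcante, de Souza, Savelsbergh, Wang and Wolsey choose an ordering of the $n$ jobs and start each job as early as possible, in the given or in the reverse instance. If every labor profile is constant, some ordering yields an optimal schedule. Suppose instead that each profile is positive and varies by a factor of at most $\lambda>1$. We show that the worst-case ratio between the makespan of the *best* ordering and the optimal makespan is
$$\Theta\Big(\min\Big\{n,\ \lambda+\log n,\ \frac{\lambda\log n}{\log\log n}\Big\}\Big).$$
Thus any fixed variation, however small, can cost a factor of order $\log n/\log\log n$. We also consider giving $k$ of the jobs freely chosen start times. For unrestricted variation and $n\ge k+2$, the worst-case ratio is then exactly $n-k-1$, and it is approached by identical jobs without precedence constraints. In all our lower bounds the labor capacity grows with the ratio.

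**Keywords:** Project Scheduling, Labor Profiles, Ordering Heuristics, Schedule Generation Schemes, Worst-Case Analysis

## 1 Introduction

In LCSP, jobs linked by precedence constraints draw on a common pool of labor, and the requirement of a job changes while it runs. The objective is to minimize the makespan. Cavalcante et al. [2] obtain their best schedules with LP-based ordering heuristics and with tabu search. Both methods search among orderings of the jobs and convert each ordering greedily into a schedule. Whatever relaxation, neighborhood or running time is used, such a search cannot do better than the best ordering.

With constant requirements this is no restriction, because some ordering gives an optimal schedule [7, 8]. With varying requirements, a three-job example in [2] shows that delaying a job can improve the schedule of a given ordering. The heuristics in [2] therefore also try forcing one job to start later, and reversing the instance. Hartmann [5, 6] observes that with time-varying data all orderings may miss the optimum, and considers adding delays to the representation. We know of no earlier analysis of how large the loss can be. The closest bound comes from the algorithm of Augustine, Banerjee and Irani [1] for constant requirements. It implies a loss of $O(\lambda+\log n)$ when each profile varies by a factor of at most $\lambda$.

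The paper is organized as follows. Section 2 defines the greedy rules and gives first examples. In Section 3 we construct, for every $\lambda>1$, instances on which every ordering loses a factor $\Omega(\log n/\log\log n)$ in both directions of time. In Section 4 we show that for fixed $\lambda$ some ordering always attains this order of magnitude, and we determine the worst case up to an absolute constant for all $n\ge16$ and $\lambda>1$ (Theorem 1). In Section 5 we drop the bound on the variation, allow $k\le n-2$ forced start times, and obtain the exact ratio $n-k-1$ (Theorem 2). Section 6 lists some remaining questions.

## 2 Orderings and Schedules

An instance $I$ consists of $n$ jobs, a precedence order on them, and a labor capacity $L$. Job $j$ has processing time $p_j$ and profile $\ell_j(0),\dots,\ell_j(p_j-1)$, with integer entries between $1$ and $L$. Period $t$ is the interval $[t,t+1)$. If $j$ starts at the integer time $s_j\ge0$, then in period $s_j+u$, for $0\le u<p_j$, it is *active*, is at *position* $u$, and uses $\ell_j(u)$ units of labor. A schedule is feasible if each job starts after its predecessors are complete and no period uses more than $L$ units. The optimal makespan is $C^*(I)$.

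We call $w_j=\max_u\ell_j(u)$ the *peak* of $j$. The instance has *variation at most $\lambda$* if $w_j\le\lambda\ell_j(u)$ for all $j$ and $u$. Logarithms are to base 2.

### 2.1 The greedy rules

An *ordering* is a list of the jobs in which each job follows its predecessors. The jobs are placed one at a time in this order. A start time for the next job is *admissible* if the partial schedule remains feasible.

- The *serial rule* chooses the earliest admissible time. It is used by the tabu search in [2, Section 5].
- The *monotone rule* does the same, but admits no time before the start of the previous job in the list. It is used by the LP-based heuristics in [2, Section 3].

Either rule can also be applied to the *reverse instance*, in which all profiles and precedence constraints are reversed. The result is then read backwards in time. We call any schedule produced by one of these four rules a *greedy schedule*. Let $G(I)$ be the smallest makespan of a greedy schedule, and let
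$$R(n,\lambda)=\sup\{G(I)/C^*(I):\ I\text{ has at most $n$ jobs and variation at most }\lambda\}.$$
Our lower bounds thus hold for the best of the four rules. Our upper bounds will hold for each rule separately.

The *envelope* of $I$ is the instance in which each job $j$ has the constant requirement $w_j$. Let $F(I)$ be its optimal makespan. The standard argument for constant requirements gives the following bound.

**Proposition 1** *For each of the four rules, some ordering has makespan at most $F(I)$. In particular, $R(n,1)=1$.*

**Proof:** List the jobs by nondecreasing start time $\sigma_j$ in an optimal schedule of the envelope. Suppose that $s_i\le\sigma_i$ for all jobs $i$ listed before $j$. If such a job is active in a period $t\ge\sigma_j$, then $\sigma_i\le t<\sigma_i+p_i$, so it is also active in period $t$ under $\sigma$. Hence $\sigma_j$ is admissible for $j$ under both rules, and $s_j\le\sigma_j$. The reverse rules are treated in the same way, since reversal does not change $F(I)$. □

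### 2.2 First examples

A period is *full* if it uses exactly $L$ units. Once a period is full, no job placed later can be active in it. The weakness of the greedy rules is that they create full periods unnecessarily.

This can be seen with labor values from the benchmark of [2]. Take $L=18$ and $n$ independent jobs of length 14 with profile $(6,2,\dots,2,6)$. Every greedy schedule runs the jobs in successive groups of three and has makespan $14\lceil n/3\rceil$. If instead one job starts every second period, at most seven jobs are active at once, and at most one of them needs 6 units. This is feasible and has makespan $2n+12$. For $n=108$ the two values are 504 and 228.

**Proposition 2** *$R(n,\lambda)\ge\frac12\min\{n,\lambda\}$.*

**Proof:** Let $a=\lfloor\lambda\rfloor$ and $L=2a$. Take $n'=\min\{n,a+1\}$ independent jobs of length $P>n'$ with profile $(a,1,\dots,1,a)$. Each rule starts the first two jobs at time 0. Period $P-1$ is then full, so the next two start at time $P$, and so on. The makespan is $\lceil n'/2\rceil P$.

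With start times $0,1,\dots,n'-1$, no period uses more than $a+n'-1\le L$ units. Thus $C^*\le P+n'-1$. Now let $P\to\infty$. □

## 3 A Lower Bound for Nearly Constant Profiles

Proposition 2 gives nothing when $\lambda$ is close to 1. In that case we start from three jobs that every greedy schedule finishes slightly late, and amplify the delay recursively. The amplification uses long jobs that can pass certain short jobs only with exact timing.

We arrange the long jobs in chains whose job lengths decrease geometrically. Such chains are used for constant requirements in [1, 4], where they obstruct all schedules. Here they must obstruct the greedy schedules while leaving the optimum unaffected.

**Proposition 3** *Let $m,d\ge1$ be integers and let $\lambda>m$. There is an instance $I$ with at most $3(2^{m+4}dm)^d$ jobs and variation at most $\lambda$, in which each profile takes only two values, such that*
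$$G(I)\ge\frac{9+dm}{8}\,C^*(I).$$

### 3.1 The instance

Let $q=2^{m+3}dm$, and choose a positive integer $\mu$ with $m+1/\mu\le\lambda$. Set $B_d=0$, and for $r=d,d-1,\dots,1$ set
$$h_r=\mu(B_r+1),\qquad H_r=mh_r+B_r+1,\qquad B_{r-1}=B_r+mH_r. \tag{1}$$
Finally set
$$\delta=B_0+1,\qquad b=\mu\delta,\qquad L=3b+\delta+B_0. \tag{2}$$

We define *modules* of levels $0,\dots,d$. A module of level $r$ comes with a *reference schedule* of length $e_r-q$, where $e_r=(3q+3)q^r$. The instance $I$ is one module of level $d$.

A module of level 0 consists of three independent *basic jobs* of length $2q+1$. Each needs $b+\delta$ units at its middle position $q$, and $b$ units elsewhere. Their reference start times are 0, 1 and 2.

For $r\ge1$, write $e=e_{r-1}$. A module of level $r$ has three kinds of components.

1. **Submodules.** There are $q$ modules $M_1,\dots,M_q$ of level $r-1$. In the reference schedule, $M_i$ follows its own reference schedule in $[(i-1)e,\ ie-q)$.

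2. **Separators.** There are $q-1$ jobs $T_1,\dots,T_{q-1}$ of length $q$. The reference interval of $T_i$ is $[ie-q,\ ie)$. It needs $L-B_r-mh_r$ units at positions $0$ and $i$, which we call its *teeth*, and $L-B_{r-1}$ units elsewhere. In the sequence $M_1,T_1,M_2,\dots,T_{q-1},M_q$, every job of a term precedes every job of the later terms.

3. **Long jobs.** For each $c=0,\dots,m-1$, divide $[0,q]$ into $2^c$ equal ranges. Each range $[a,a']$ has one long job, with reference interval $[ae,\ a'e-q)$. This job follows $T_a$ if $a>0$ and precedes $T_{a'}$ if $a'<q$. Its *notches* are the positions that coincide, in the reference schedule, with a tooth of one of $T_{a+1},\dots,T_{a'-1}$. It needs $h_r$ units at its notches and $H_r$ units elsewhere.

The jobs introduced in items 2 and 3 are said to have level $r$.

### 3.2 Analysis of the instance

**Proof of Proposition 3:** The number of jobs in a module satisfies $n_0=3$ and $n_r=qn_{r-1}+(q-1)+(2^m-1)\le2qn_{r-1}$. This gives the stated size.

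Long jobs have variation $m+1/\mu$, and basic jobs have variation $1+1/\mu$. The requirements of a separator lie between $L-B_0$ and $L$, and $L/(L-B_0)\le1+1/\mu$ by (2). So the variation is at most $\lambda$.

The *span* of a module in a schedule is the time from its first start to its last completion. We proceed through five observations.

*Observation 1: The precedence constraints alone ensure that the long jobs of levels above $r$ use at most $B_r$ units in any period.*

Different modules of the same level are in series. Within a module, the long jobs with the same $c$ form a chain. So at most $m$ long jobs of each level are active at once, and (1) gives the bound.

The series structure has two further consequences. Two jobs that are not long are related by precedence, unless they are basic jobs of the same level 0 module. Also, a separator of level $r$ can overlap only long jobs of higher levels and the level $r$ long jobs of its own module.

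*Observation 2: The reference schedule is feasible, so $C^*\le e_d-q$.*

The precedence constraints hold by construction, and every period contains a basic job or a separator. A period with basic jobs uses at most $3b+\delta+B_0=L$ units. At a tooth of a level $r$ separator, all active long jobs of level $r$ are at notches, so at most $(L-B_r-mh_r)+mh_r+B_r=L$ units are used. At its other positions, at most $(L-B_{r-1})+mH_r+B_r=L$ units are used.

*Observation 3: In a greedy schedule, every level 0 module has span at least $3q+2$.*

Consider first the two forward rules. Let $j_1,j_2,j_3$ be the jobs of the module, in the order in which they are listed. They have the same predecessors and successors. Let $t$ be the time at which their predecessors are all complete.

Every job listed before $j_2$, other than $j_1$, is either long or one of these predecessors. Moreover $2(b+\delta)+B_0\le L$. So, up to and including the placement of $j_2$, labor cannot obstruct any start at time $t$ or later.

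The serial rule therefore starts both $j_1$ and $j_2$ at $t$. Under the monotone rule, let $s\ge t$ be the start of $j_1$. Any job $v$ listed between $j_1$ and $j_2$ is long. Each predecessor of $v$ equals or precedes a separator that precedes $v$. This separator is listed before $j_2$, and hence is complete by time $t$. By induction along the list, each such $v$ starts at $s$, and so does $j_2$.

Under both rules, then, $j_1$ and $j_2$ have the same middle period. Job $j_3$ cannot be active in that period, because $3b+2\delta=L+1$. The span is thus at least $(q+1)+(2q+1)$.

The same argument applies to the reverse instance. Its precedence order is isomorphic to the given one, the basic profile is symmetric, and Observation 1 is unchanged.

From now on fix a greedy schedule, and let $\gamma_r=(9+rm)/8$. We prove by induction that every module of level $r$ satisfies
$$\text{span}+q\ \ge\ \gamma_re_r. \tag{3}$$
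For $r=0$ this follows from Observation 3, since $4q+2\ge\frac98(3q+3)$.

Consider a module of level $r\ge1$, and let $e=e_{r-1}$. Let $t_i$ be the start of $T_i$ for $1\le i<q$. Let $t_0$ be the first start in the module minus $q$, and let $t_q$ be its last completion. We call $[t_{i-1},t_i]$ the $i$th *gap* and denote its length by $g_i$. The sum of the $g_i$ is the left-hand side of (3). As $M_i$ runs between $t_{i-1}+q$ and $t_i$, the induction hypothesis gives
$$g_i\ge\gamma_{r-1}e>e\qquad\text{for }i=1,\dots,q. \tag{4}$$

*Observation 4: No level $r$ long job of the module is active throughout both $T_i$ and $T_{i+1}$.*

Let $v$ have range $[a,a']$, and suppose that it is active throughout $T_i$. Then $a<i<a'$. By (1), the requirement of a tooth plus $H_r$ equals $L+1$, so both teeth of $T_i$ must meet notches of $v$.

The notches of $v$ come in pairs, and the two notches made for $T_{i'}$ are at distance $i'$. Notches of different pairs are at distance at least $e-q>q$. So $T_i$ meets its own pair, and $t_i-s_v=(i-a)e-q$. If the same held for $i+1$, we would have $g_{i+1}=e$, contrary to (4).

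*Observation 5: For $c=0,\dots,m-1$, at least $2^c$ gaps have length at least $x_c=qe/2^{c+2}$.*

Let $v$ have range $[a,a']$ with $a'-a=q/2^c$. It runs within $[t_a,t_{a'}]$. By Observation 4, at most two of the points $t_i$ lie in the interior of its processing interval. So this interval is covered by at most three gaps with indices $a<i\le a'$. Since $p_v=(a'-a)e-q\ge3x_c$, one of them has length at least $x_c$. The $2^c$ ranges with the same $c$ give distinct gaps.

Now put $x_m=qe/2^{m+2}=2dme$, which is at least $\gamma_{r-1}e$. From (4) and Observation 5,
$$\sum_{i=1}^q g_i=\int_0^\infty|\{i:g_i\ge x\}|\,dx\ \ge\ q\gamma_{r-1}e+\sum_{c=0}^{m-1}2^c(x_c-x_{c+1})=\Big(\gamma_{r-1}+\frac m8\Big)qe.$$
This is (3). The makespan is therefore at least $\gamma_de_d-q\ge\gamma_d(e_d-q)\ge\gamma_dC^*$. □

## 4 Matching Upper Bounds

By Proposition 1 it suffices to schedule the envelope. Throughout this section the instance has at most $n$ jobs and variation at most $\lambda$. We fix an optimal schedule of the original instance, write $C=C^*(I)$, and let $I_j\subseteq[0,C)$ be the half-open processing interval of job $j$. Summing the labor constraints gives
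$$\sum_j w_jp_j\le\lambda LC. \tag{5}$$

### 4.1 Large variation

The next bound is the divide-and-conquer argument of [1], combined with the shelf packing bound of [3]. We include the proof for completeness.

**Proposition 4** *$F(I)\le(2\lambda+1+\log n)\,C$.*

**Proof:** Let $t$ be a median of the midpoints of the intervals $I_j$. Schedule first the jobs whose intervals lie before $t$, then those whose intervals contain $t$, and then the rest. This respects precedence. The first and last groups each contain at most half of the jobs, and we treat them recursively.

The middle group $S$ has no precedence constraints. Sort it by nonincreasing $p_j$, and cut the list into consecutive batches, opening a new batch whenever the total peak would exceed $L$. Run the batches one after another.

For any batch but the first, $L$ times its duration is at most the sum of $w_jp_j$ over that batch and the previous one. So $S$ takes time at most $\max_{j\in S}p_j+\frac2L\sum_{j\in S}w_jp_j$.

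Groups at the same depth of the recursion come from disjoint parts of $[0,C)$, so their first terms sum to at most $C$. There are at most $1+\log n$ depths. By (5), the second terms sum to at most $2\lambda C$. □

### 4.2 Small variation

To get below $\log n$, we assign each job a small part of its optimal interval, in such a way that overlapping parts have total peak at most $L$. We then stretch time until every job fits into its part.

**Proposition 5** *Let $K=\lceil2\lambda\rceil$ and $\rho\ge2$. Then*
$$F(I)\le\Big(2K\rho+3K\Big(1+\frac{\log n}{\log\rho}\Big)+2\lambda+1\Big)C.$$

**Proof:** Call $j$ *heavy* if $w_j>L/2$, and *light* otherwise. Mark as *exceptional* all heavy jobs and all jobs with $p_j<C/n$. By (5), their total processing time is at most $(2\lambda+1)C$.

Divide the other jobs into classes. Class $i\ge0$ contains those with $\rho^iC/n\le p_j<\rho^{i+1}C/n$. There are at most $1+\log n/\log\rho$ nonempty classes.

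For class $i$, divide the time axis into half-open *cells* of length $g=\rho^iC/(2n)$. We say that $j$ *covers* a cell if the cell is contained in $I_j$. Scan the class by nonincreasing peak. If the current job covers a cell that is already covered by $K-1$ exceptional jobs of the class, assign it to one such cell and call it *regular*. Otherwise mark it exceptional.

*Observation 1: The exceptional jobs of a class have total processing time at most $3KC$.*

By the marking rule, at most $K-1$ of them cover any cell. Since $p_j\ge2g$, a job of the class covers some number $x\ge1$ of cells, and $p_j\le(x+2)g\le3xg$. Summing over the exceptional jobs gives the bound.

Split each cell into $K$ equal half-open *slots*. Distribute the jobs assigned to the cell cyclically among its slots, in the order of the scan. Let $J_j\subseteq I_j$ be the slot of the regular job $j$. Then
$$p_j<2\rho g=2K\rho\,|J_j|. \tag{6}$$

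*Observation 2: At any real time $t$, the regular jobs with $t\in J_j$ have total peak at most half the labor used at $t$ by light jobs in the optimal schedule.*

Fix a class and its cell containing $t$, and suppose that some job is assigned to this cell. List the $K-1$ exceptional jobs of the class that cover the cell, followed by the jobs assigned to it, all in the order of the scan. The peaks in this list are nonincreasing, and all its jobs are active at $t$ in the optimal schedule.

The peak of an assigned job is at most the average of the $K$ consecutive peaks ending with its own. For jobs in the same slot, these groups of $K$ entries are disjoint. Hence a slot receives at most $1/K$ of the total peak of the list.

Now sum over the classes. Each peak is at most $\lambda$ times the labor that the job uses at $t$, and $\lambda/K\le1/2$. This proves the observation.

For each exceptional job $j$, let $J_j$ be a single point of $I_j$ at which $j$ uses $w_j$ units. Choose these points to be distinct.

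*Observation 3: $\sum_{j:\,t\in J_j}w_j\le L$ for every real $t$.*

At most one exceptional job occurs in the sum. If there is none, or if it is light, Observation 2 bounds the sum by $L/2+L/2$. If it is a heavy job $j$, then the light jobs use at most $L-w_j$ units at $t$, and Observation 2 again gives the bound.

Write $i\sqsubset j$ if every point of $J_i$ is smaller than every point of $J_j$. This partial order contains the precedence order, because $J_j\subseteq I_j$. Start each job as soon as all its predecessors under $\sqsubset$ are complete.

Jobs that run simultaneously are incomparable, so their intervals $J_j$ intersect pairwise and therefore have a common point. By Observation 3, the schedule is feasible for the envelope.

Its makespan is the total processing time of a chain of $\sqsubset$. The regular jobs of a chain have disjoint slots, so by (6) they contribute at most $2K\rho C$. Adding the processing times of all exceptional jobs gives the result. □

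### 4.3 The worst-case ratio

**Theorem 1** *For all $n\ge16$ and $\lambda>1$,*
$$R(n,\lambda)=\Theta\Big(\min\Big\{n,\ \lambda+\log n,\ \frac{\lambda\log n}{\log\log n}\Big\}\Big),$$
*where the implied constants depend on neither $n$ nor $\lambda$. The same estimate holds for the supremum of $F(I)/C^*(I)$ over the same instances.*

**Proof:** Since $G\le F$, it suffices to bound $F$ from above and $G$ from below. The three upper bounds follow from $F\le\sum_jp_j\le nC^*$, from Proposition 4, and from Proposition 5 with $\rho=\sqrt{\log n}$.

For the lower bound we may assume $n\ge2^{16}$, since $R\ge1$. Apply Proposition 3 with
$$m=\min\{\lceil\lambda\rceil-1,\ \lfloor\log\log n\rfloor\},\qquad d=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor.$$
Then $1\le m<\lambda$, $d\ge1$ and $dm\le\log n$. The logarithm of the number of jobs is at most $2+d(2\log\log n+4)\le\log n$. As $\lceil\lambda\rceil-1\ge\lambda/2$, we obtain
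$$R(n,\lambda)=\Omega\Big(\min\Big\{\frac{\lambda\log n}{\log\log n},\ \log n\Big\}\Big).$$
This suffices if $\lambda\le\log\log n$. Otherwise we combine it with Proposition 2, using $\min\{n,\lambda+\log n\}\le\min\{n,\lambda\}+\log n$. □

## 5 Forced Start Times

The third improvement scheme of [2] leaves the set of greedy schedules by forcing one job to start later. We allow more. While one of the four rules is being applied, up to $k$ *forced* jobs may be given any admissible start times. Let $G_k(I)$ be the smallest makespan over all rules, orderings and such choices.

A bounded number of forced jobs does not change the order of magnitude in Theorem 1.

**Corollary 1** *Let $k\ge1$ and $n\ge2k$. Over instances with at most $n$ jobs and variation at most $\lambda$, the supremum of $G_k/C^*$ lies between $\frac12R(\lfloor n/(2k)\rfloor,\lambda)$ and $R(n,\lambda)$.*

**Proof:** Clearly $G_k\le G$. Conversely, put $2k$ copies of an instance $I$ in series. The optimum is $2kC^*(I)$. At least $k$ copies contain no forced job, and each of these takes time at least $G(I)$. □

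When the variation is unrestricted, the ratio can be found exactly. The construction uses a profile that rises by at most one unit per period. A job with this profile can be moved earlier until some period is exactly full, so the greedy rules create full periods wherever the forced jobs have been put.

**Theorem 2** *Let $k\ge0$ and $n\ge k+2$. Over instances with $n$ jobs,*
$$\sup_I\ G_k(I)/C^*(I)=n-k-1.$$
*The supremum is unchanged if the jobs are required to be independent and identical, with a symmetric profile, and $L=2n^2$.*

**Proof:** For the upper bound, list the jobs by their start times in an optimal schedule that begins at time 0. The first job is placed at time 0. Force the next $k$ jobs to their optimal start times. The optimal start time of job $k+2$ is then admissible, so the first $k+2$ jobs finish by $C^*$. Each remaining job can start at the current makespan, and so adds at most $p_j\le C^*$. The total is at most $(n-k-1)C^*$.

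For the lower bound, let $L=2n^2$, $D=4nL$ and $P=2z+1$, where $z\ge7D$ is an integer. Among the positions $0,\dots,2z$ we distinguish five sets, each with a height.

| Sets | Positions | Height |
|---|---|---|
| two *spikes* | $\{2D\}$ and $\{2z-2D\}$ | $L-n$ |
| the *plateau* | $[3D,\ 2z-3D]$ | $n+1$ |
| two *humps* | distance at most $L$ from $z-D/2$, respectively from $z+D/2$ | $n^2+1$ |

All $n$ jobs have the profile
$$\ell(u)=\max\Big\{1,\ \max_S\big(\text{height}(S)-\text{dist}(u,S)\big)\Big\},\qquad 0\le u\le2z,$$
where $S$ ranges over the five sets. The profile is symmetric, so we need only consider the forward rules. It equals 1 at distance $L$ or more from all five sets. Setting $\ell(u)=0$ outside $[0,2z]$, we have
$$\ell(u+1)\le\ell(u)+1\quad\text{for all integers }u. \tag{7}$$
We say that an active job is *near* a set if its position is at distance less than $L$ from it. A job that is near no spike and no hump needs at most $n+1$ units.

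*Observation 1: In a feasible partial schedule, the difference $\Delta\ge0$ between the start times of two jobs satisfies either $2L<\Delta<D-2L$ or $\Delta\ge P-5D$.*

If $\Delta\le2L$ or $|\Delta-D|\le2L$, two humps overlap and need more than $L$ units. If $D\le\Delta\le2z-5D$, the first spike of the later job meets the plateau of the earlier one, which needs at least $L+1$ units.

In the first case of Observation 1 we call the two jobs *close*. Since $2D<P-5D$, the jobs fall into *clusters* of pairwise close jobs. Start times in different clusters differ by at least $P-5D$.

*Observation 2: While a job is near a spike, every job close to it needs at most one unit.*

The position of the other job is at distance more than $L$ and less than $D-L$ from that spike. So it is at distance more than $L$ from all five sets.

*Observation 3: $C^*\le P+D$.*

Start the jobs at times $0,4L,\dots,4(n-1)L$. All differences lie in $[4L,D-4L]$. Thus the jobs are pairwise close, and no two are near humps in the same period. If some job is near a spike, the period uses at most $(L-n)+(n-1)$ units by Observation 2. Otherwise it uses at most $(n^2+1)+(n-1)(n+1)=L$ units.

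*Observation 4: If period $t$ of a feasible partial schedule is full, no further job can start at time $t+1$.*

We claim that some job active in period $t$ is at a position $u\in[D,z+D]$. Suppose not. Jobs at positions below $D$ need one unit each. Jobs at positions above $z+D$ are near no hump, and by Observation 1 they are pairwise close. If one of them is near a spike, the period uses at most $L-1$ units by Observation 2. Otherwise it uses at most $n(n+1)<L$ units. This proves the claim.

A job starting at $t+1$ would start $u+1\in[D+1,z+D+1]$ periods after the job just found. Observation 1 excludes this.

*Observation 5: If an unforced job $j$ is placed at a time $s_j>0$, then no job placed afterwards is close to $j$.*

No two jobs start at the same time, so the order restriction of the monotone rule does not exclude the time $s_j-1$. Under either rule, then, this time was rejected for lack of labor. Hence there is a period $t$ such that
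$$y+\ell(u+1)>L\ge y+\ell(u),$$
where $y$ is the labor used in $t$ by the jobs placed before $j$, and $u=t-s_j$.

By (7), $y+\ell(u)=L$ and $\ell(u+1)=\ell(u)+1$. Observation 4 rules out $u=-1$. So $\ell(u+1)\ge2$, which implies $D\le u\le2z-D$. Period $t$ is full once $j$ is placed, and any job close to $j$ would be active in it. This proves the observation.

At least $n-k$ jobs are unforced, and at most one job starts at time 0. By Observation 5, the unforced jobs with positive start times lie in distinct clusters. There are thus at least $n-k-1$ clusters, and
$$\frac{G_k}{C^*}\ \ge\ (n-k-1)\,\frac{P-5D}{P+D}.$$
Letting $z\to\infty$ completes the proof. □

Note that the instance does not depend on $k$. For $n\ge3$, forcing $n-2$ jobs always suffices to reach the optimum, whereas forcing $n-3$ jobs cannot guarantee any ratio below 2.

## 6 Conclusions

Theorems 1 and 2 give the limit of what can be guaranteed by improving the search in the heuristics of [2] while keeping their schedule construction. For every fixed variation $\lambda>1$ that limit is of order $\log n/\log\log n$, even with reversal and a bounded number of forced jobs. For unrestricted variation, each forced job lowers the worst-case ratio by exactly one. The bounds use no complexity assumption, and they apply equally to an exhaustive search over all orderings.

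Two limitations should be kept in mind. Proposition 5 builds its ordering from an optimal schedule, so it is not an approximation algorithm. Also, our results concern the worst case and do not show that the schedules reported in [2] are far from optimal.

When the capacity is fixed and the requirements are positive, the ratio is at most $L$, because $\sum_jp_j\le LC^*$. Its exact value for fixed $L$ remains open. So does its value for the industrial instances' structure of a few linked chains of identical jobs.
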